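# A NONREFLEXIVE BANACH SPACE WITH A NORM-ATTAINING FUNCTIONAL ON EVERY LINE, AND BEST APPROXIMATION WITH FINITELY MANY LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved that, in a smooth reflexive Banach space, the basic constraint qualification (BCQ) is equivalent to the multiplier characterization of best approximations. They used an infinite system to show that reflexivity cannot be dropped. We construct a smooth nonreflexive real Banach space $X$ in which the equivalence holds for every finite affine system, relative to every closed convex set. The reason is that every affine line in $X^*$ contains a norm-attaining functional. More generally, for each $n\ge1$ we construct a smooth real space with $\dim X^{**}/X=n$ in which the equivalence holds for all systems of $n$ linearly independent equations. These dimensions are the largest possible.

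**Key words.** basic constraint qualification, strong CHIP, best approximation, norm-attaining functional, James theorem, quasi-reflexive space

**AMS subject classifications.** Primary, 41A65, 46B10; Secondary, 41A29, 46B03

## 1. Introduction

Constraint qualifications guarantee that best approximations can be recognized by means of Lagrange multipliers, and in Hilbert spaces the right qualifications are also necessary for this; see [6, 7]. This paper concerns the Banach spaces in which that necessity survives.

Let $X$ be a real Banach space, let $C\subseteq X$ be closed and convex, and let $K$ be the set of points of $C$ that solve

$$g_i(x)\le 0,\quad i\in I. \tag{CIS}$$

The $g_i$ are continuous convex functions on $X$. As in [12], their supremum is assumed finite and continuous, which is automatic when $I$ is finite. For $x_0\in K$, put $I(x_0)=\{i: g_i(x_0)=0\}$ and

$$M(x_0):=N_C(x_0)+\sum_{i\in I(x_0)}\operatorname{cone}\partial g_i(x_0),$$

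where only finite sums are formed and the empty sum is $\{0\}$. This is a convex subcone of the normal cone $N_K(x_0)$. The *BCQ* holds at $x_0$, relative to $C$, if $M(x_0)=N_K(x_0)$. For affine $g_i$ this is the strong conical hull intersection property (strong CHIP) of $C$ and the sets $\{g_i\le0\}$. We say that the *multiplier characterization* holds at $x_0$ if, for every $x\in X$,

$$x_0\in P_K(x)\iff J(x-x_0)\cap M(x_0)\ne\emptyset. \tag{MC}$$

Here $P_K$ is the metric projection and $J$ is the duality map.

Li and Ng [12, Theorem 3.1] proved that the BCQ always implies (MC), and that the converse holds if $X$ is reflexive and smooth; see [13, 14] for later work on these qualifications. They also showed that the converse fails in every nonreflexive space [12, Example 3.1(b)]. Their example uses infinitely many affine inequalities, whereas the classical problems of [6, 7] have finitely many. One is thus led to ask whether reflexivity is still needed for finite affine systems.

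In section 3 we translate this question into one about the set $NA(X)$ of norm-attaining functionals. Consider the following property:

$$\text{every $n$-dimensional affine subspace of $X^*$ meets }NA(X). \tag{$A_n$}$$

Equivalently, every functional on a closed subspace of codimension $n$ has a norm-attaining extension to $X$, possibly of larger norm. For smooth $X$, we show that (MC) implies the BCQ for all finite affine systems exactly when $(A_1)$ holds. It does so for all systems of $n$ independent equations exactly when $(A_n)$ holds.

By the James theorem [9], $(A_0)$ is reflexivity. Some weaker conditions on the size of $NA(X)$ also force reflexivity: it suffices that $NA(X)$ contain a nonempty relatively weak\* open subset of the dual sphere [5, 10]. A nonempty norm interior does not suffice [2]; see also [15]. Linear subspaces of $NA(X)$ and of its complement (with $0$ added) are studied in [3, 11] and [1], respectively.

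The closest earlier fact known to us is the standard observation that an isometric predual of $X$ lies in $NA(X)$. If $\dim X^{**}/X=1$, such a predual is a hyperplane of $X^*$, so it meets every line not parallel to it. Of course no hyperplane meets all lines, and we know of no earlier nonreflexive space having any of the properties $(A_n)$.

Our main result, Theorem 4.2, gives for each $n\ge1$ a separable smooth space that has $(A_n)$ and satisfies $\dim X^{**}/X=n$. Thus the James theorem does not extend from points to lines, and reflexivity is not necessary in the theorem of Li and Ng for finite affine systems. The idea is to bend the predual. In a space of sequences of finite $p$-variation, $p>2$, we replace the subspace $\{y:\lim_k y_k=0\}$ by a Hölder graph. The graph is rough enough to meet every $n$-dimensional affine subspace, and an explicit equivalent norm makes all its elements norm-attaining. In section 5 we adapt the James–Pryce argument to show that $(A_n)$ forces $\dim X^{**}/X\le n$, so the examples are extremal.

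We close this section with some notation. The duality pairing is $\langle\cdot,\cdot\rangle$, inner products are written $(\cdot,\cdot)$, and $|\cdot|$ is the Euclidean norm. The closed unit ball of a space $E$ is $B_E$. We have

$$N_Z(x_0)=\{f\in X^*:\langle f,x-x_0\rangle\le0\ \text{ for all }x\in Z\},$$
$$J(x)=\{f\in X^*:\langle f,x\rangle=\|x\|^2,\ \|f\|=\|x\|\}.$$

A map $\gamma$ is *homogeneous* if $\gamma(tu)=t\gamma(u)$ for all real $t$. In particular, homogeneous maps are odd.

## 2. Preliminaries

We use two standard facts of convex analysis [4].

- If $g$ is continuous and convex, $g(x_0)=0$, and $g$ takes a negative value, then $N_{\{g\le0\}}(x_0)=\operatorname{cone}\partial g(x_0)$.
- If the maximum of finitely many continuous convex functions is minimized over $C$ at $x_0$, then some convex combination of subgradients at $x_0$ of the functions attaining that maximum lies in $-N_C(x_0)$.

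The next result is due to Deutsch and Rubenstein; see [12, Proposition 2.2].

PROPOSITION 2.1. *Let $x_0\in K$ and $x\in X$. Then $x_0\in P_K(x)$ if and only if $J(x-x_0)\cap N_K(x_0)\neq\emptyset$.*

LEMMA 2.1. *Let $x_0\in K$. If*

$$N_K(x_0)\cap NA(X)\subseteq M(x_0), \tag{2.1}$$

*then* (MC) *holds at $x_0$. The converse is true if $X$ is smooth.*

*Proof.* We have $J(x-x_0)\subseteq NA(X)$. Under (2.1), therefore, $J(x-x_0)$ meets $N_K(x_0)$ if and only if it meets $M(x_0)$, and Proposition 2.1 gives (MC).

Conversely, let $X$ be smooth and let $f\in N_K(x_0)\cap NA(X)$. There is $x$ with $J(x-x_0)=\{f\}$. Then $x_0\in P_K(x)$, and (MC) gives $f\in M(x_0)$. □

DEFINITION 2.1. *The system* (CIS) *is admissible if each $g_i$ is affine or takes a negative value somewhere in $X$.*

This is a condition on each function separately and does not involve $C$. It is much weaker than the Slater condition.

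LEMMA 2.2. *If* (CIS) *is finite and admissible and the BCQ fails at $x_0\in K$, then $M(x_0)$ contains a one-dimensional linear subspace.*

*Proof.* Deleting the constant functions $g_i$ changes neither $K$ nor $M(x_0)$. After this deletion, $0\notin\partial g_i(x_0)$ for $i\in I(x_0)$. Take $f\in N_K(x_0)\setminus M(x_0)$. The maximum of $-\langle f,\cdot-x_0\rangle$ and the $g_i$ is nonnegative on $C$ and vanishes at $x_0$. Hence

$$\lambda f=z+\sum_{i\in I(x_0)}\lambda_i z_i,$$

where $z\in N_C(x_0)$, $z_i\in\partial g_i(x_0)$, and $\lambda,\lambda_i\ge0$ have sum $1$. Since $f\notin M(x_0)$, we have $\lambda=0$. For an index with $\lambda_i>0$, both $z_i$ and $-z_i$ then belong to $M(x_0)$. □

## 3. The BCQ and norm-attaining functionals

By a *system of $n$ independent equations* we mean $\langle h_i,x\rangle=b_i$, $1\le i\le n$, where $h_1,\dots,h_n\in X^*$ are linearly independent. Each equation is read as two inequalities. In the next theorem, every assertion that (MC) implies the BCQ refers to all closed convex sets $C$ and all $x_0\in K$.

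THEOREM 3.1. *Let $n\ge1$, and consider the statements:*

(i) *$X$ has property $(A_n)$;*

(ii) (MC) *implies the BCQ whenever $M(x_0)$ contains an $n$-dimensional linear subspace, whether or not $I$ is finite;*

(iii) (MC) *implies the BCQ for every system of $n$ independent equations.*

*When $n=1$, consider also:*

(ii\*) (MC) *implies the BCQ for every finite admissible system;*

(iii\*) (MC) *implies the BCQ for every single affine inequality.*

*Then* (ii)⟹(iii)⟹(i) *and, for $n=1$,* (ii)⟹(ii\*)⟹(iii\*)⟹(i). *If $X$ is smooth, then* (i)⟹(ii) *as well.*

*Proof.* The implications (ii)⟹(iii) and (ii\*)⟹(iii\*) are immediate, and (ii)⟹(ii\*) follows from Lemma 2.2.

Suppose that (i) fails. Then some $f+H$ misses $NA(X)$, where $H\subseteq X^*$ has a basis $h_1,\dots,h_n$. Since $0\in NA(X)$, we have $f\notin H$. Take the equations $\langle h_i,x\rangle=0$ and the set

$$C=\{x\in X:\langle f,x\rangle^2\le\langle h_1,x\rangle\}.$$

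The function $f^2-h_1$ takes negative values and has derivative $-h_1$ at $0$, so $N_C(0)=\operatorname{cone}\{-h_1\}$. The set $K$ is the common kernel of $f,h_1,\dots,h_n$. Consequently

$$M(0)=H,\qquad N_K(0)=\mathbb Rf+H,$$

and the BCQ fails at $0$. Every element of $N_K(0)\setminus M(0)$ is a nonzero multiple of an element of $f+H$, and so does not attain its norm. By Lemma 2.1, (MC) holds at $0$. Thus (iii) fails. When $n=1$, the single inequality $\langle h_1,x\rangle\le0$ gives the same $K$ and $M(0)$, so (iii\*) fails too.

Finally, let $X$ be smooth and have $(A_n)$. Suppose that (MC) holds at $x_0$ and that $M(x_0)$ contains an $n$-dimensional subspace $H$. Given $f\in N_K(x_0)$, choose $h\in H$ with $f+h\in NA(X)$. Since $f+h\in N_K(x_0)$, Lemma 2.1 gives $f+h\in M(x_0)$. As $-h\in M(x_0)$, it follows that $f\in M(x_0)$. □

## 4. Nonreflexive spaces with property $(A_n)$

Fix $n\ge1$. The first two lemmas produce the rough map, as a lacunary series in the manner of Weierstrass.

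LEMMA 4.1. *For $0<\delta\le1/10$ there is a homogeneous map $W:\mathbb R^{n+1}\to\mathbb R^n$ with the following properties:*

(a) *$|W(z)|\le|z|/4$, and $W$ is Lipschitz with constant $6/\delta$;*

(b) *for each unit vector $z'$ there is a continuous map $\zeta:B_{\mathbb R^n}\to\mathbb R^{n+1}$ such that $|\zeta(\xi)-z'|<5\delta$ for all $\xi$, and $(W(\zeta(\xi)),\xi)\ge1/4$ when $|\xi|=1$.*

*Proof.* Let $V$ be a maximal set of unit vectors such that $|v-v'|\ge4\delta$ and $|v+v'|\ge4\delta$ for distinct $v,v'\in V$. This set is finite. For $v\in V$, choose a linear map $Q_v:\mathbb R^{n+1}\to\mathbb R^n$ that vanishes at $v$ and is isometric on $v^\perp$. For $z\ne0$ put

$$q_v(z)=\frac{|Q_vz|}{|z|},\qquad F_v(z)=(\delta-q_v(z))_+\,Q_vz.$$

Set $F_v(0)=0$ and $W=\delta^{-2}\sum_{v\in V}F_v$.

If $|z|=1$ and $q_v(z)<\delta$, then

$$\operatorname{dist}(z,\{v,-v\})^2=2(1-|(z,v)|)\le2q_v(z)^2<(2\delta)^2.$$

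Hence, for each $z\ne0$, at most one $v\in V$ has $q_v(z)<\delta$. Since $|F_v(z)|\le\delta^2|z|/4$, the first assertion of (a) follows.

If $z,\tilde z\ne0$ and $q_v(z)<\delta$, then

$$|F_v(z)-F_v(\tilde z)|\le|q_v(z)-q_v(\tilde z)|\,|Q_vz|+\delta|z-\tilde z|\le3\delta|z-\tilde z|,$$

because $|q_v(z)-q_v(\tilde z)|\le2|z-\tilde z|/|z|$. The case $q_v(\tilde z)<\delta$ is symmetric, and otherwise both values of $F_v$ are zero. At most two terms contribute to $W(z)-W(\tilde z)$, which proves (a).

For (b), maximality gives $v\in V$ and a sign $s$ with $|z'-sv|<4\delta$. Put $\zeta(\xi)=sv+\frac\delta2Q_v^*\xi$. Then $|\zeta(\xi)-z'|<5\delta$, $Q_v\zeta(\xi)=\delta\xi/2$, and $q_v(\zeta(\xi))\le\delta/2$. Therefore $W(\zeta(\xi))=c(\xi)\xi$ with $c(\xi)\ge1/4$. □

LEMMA 4.2. *Let $0<\alpha<1$. There is a homogeneous map $\gamma:\ell_2\to\mathbb R^n$ such that*

(a) *$|\gamma(u)-\gamma(u')|\le\frac12\|u-u'\|_2^\alpha$ for $u,u'\in B_{\ell_2}$;*

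(b) *for every $(n+1)$-dimensional subspace $E\subset\ell_2$, every linear map $B:E\to\mathbb R^n$, and every nonzero $\varphi\in E^*$, there is $u\in E$ with $\gamma(u)=Bu$ and $\varphi(u)=1$.*

*Proof.* Fix $\beta\in(\alpha,1)$, put $\delta_j=2^{-4j^2}$, and let $W_j$ be the map of Lemma 4.1 for $\delta_j$. As $j\to\infty$,

$$1+\sum_{i<j}\delta_i^{\beta-1}=o(\delta_j^{\beta-1}),\qquad \sum_{i>j}\delta_i^\beta=o(\delta_j^\beta). \tag{4.1}$$

Let $(\Pi_j)_{j\geq 1}$ list the maps $\ell_2\to\mathbb R^{n+1}$ that select $n+1$ distinct coordinates, with each map listed infinitely often. Define

$$\gamma_0(u)=\sum_{j\ge1}\delta_j^\beta\,W_j(\Pi_ju).$$

For $u,u'\in B_{\ell_2}$,

$$|W_j(\Pi_ju)-W_j(\Pi_ju')|\le\min\{1,\,6\|u-u'\|_2/\delta_j\}\le(6\|u-u'\|_2/\delta_j)^\alpha.$$

Since $\sum_j\delta_j^{\beta-\alpha}<\infty$, the map $\gamma=c\gamma_0$ satisfies (a) for some $c>0$. As $B$ is arbitrary, it suffices to prove (b) for $\gamma_0$.

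Some selection $\Pi$ of $n+1$ coordinates is injective on $E$. Let $R:\mathbb R^{n+1}\to E$ be the inverse of $\Pi|_E$. Choose the unit vector $e$ for which $\varphi\circ R$ is a positive multiple of $(\cdot,e)$. By homogeneity, it suffices to find a zero $z$ of

$$\omega(z):=\gamma_0(Rz)-BRz$$

with $(z,e)>0$.

Let $j$ tend to infinity through the indices with $\Pi_j=\Pi$. Write $\omega=\omega_j+\delta_j^\beta W_j+r_j$, where

$$\omega_j(z)=\sum_{i<j}\delta_i^\beta W_i(\Pi_iRz)-BRz,\qquad r_j(z)=\sum_{i>j}\delta_i^\beta W_i(\Pi_iRz).$$

By (4.1), the Lipschitz constant of $\omega_j$ is $o(\delta_j^{\beta-1})$, and $r_j=o(\delta_j^\beta)$ uniformly on bounded sets.

The map $\omega_j$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at a unit vector $z_j$, and we may assume $(z_j,e)\ge0$. Put

$$z_j'=\frac{z_j+10\delta_je}{|z_j+10\delta_je|}.$$

The denominator lies in $[1,1+10\delta_j]\subseteq[1,2]$. Hence $(z_j',e)\ge5\delta_j$ and $|z_j'-z_j|\le20\delta_j$. Let $\zeta_j$ be given by Lemma 4.1(b) for $W_j$ and $z_j'$. For all $\xi\in B_{\mathbb R^n}$,

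$$(\zeta_j(\xi),e)>0,\qquad|\zeta_j(\xi)-z_j|\le25\delta_j.$$

Thus both $\omega_j\circ\zeta_j$ and $r_j\circ\zeta_j$ are uniformly $o(\delta_j^\beta)$. For large $j$ it follows that

$$(\omega(\zeta_j(\xi)),\xi)\ge\delta_j^\beta\left(\tfrac14-o(1)\right)>0\quad\text{whenever }|\xi|=1.$$

By the Brouwer theorem, $\omega\circ\zeta_j$ has a zero in $B_{\mathbb R^n}$. □

We turn to the space. Fix $p>2$. For a sequence $y=(y_k)_{k\ge1}$ in $\mathbb R^n$, set $y_0=0$. A *chain* $\pi$ is a list of integers $0=k_0<k_1<\dots<k_m$ with $m\ge0$. Write

$$v_\pi(y)=\sum_{i=1}^m|y_{k_i}-y_{k_{i-1}}|^p,\qquad y_\pi=y_{k_m}.$$

Let $Y$ be the Banach space of sequences with $\|y\|_v:=\sup_\pi v_\pi(y)^{1/p}<\infty$. Up to isomorphism, $Y$ is the product of $n$ copies of the space $J_p$, the $p$-variation version of the James space [8].

Let $\tau_N(y)$ be the supremum of the same sums over lists $N\le k_0<\dots<k_m$. For $y\in Y$ we have $\tau_N(y)\to0$, since otherwise concatenating lists would give $\|y\|_v=\infty$. In particular, $Ly:=\lim_ky_k$ exists.

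Let $Z\subset Y^*$ be the closed linear span of the coordinate functionals $y\mapsto(y_k,a)$. For $a\in\mathbb R^n$, let $s_N(a)$ be the sequence equal to $0$ for $k\le N$ and to $a$ for $k>N$. Its norm is $|a|$. The next lemma is classical, and we give the proof for completeness.

LEMMA 4.3. (a) *Every $z\in Y^*$ has a unique decomposition $z=x+(L\,\cdot,b)$ with $x\in Z$ and $b\in\mathbb R^n$. Moreover, $(a,b)=\lim_N\langle z,s_N(a)\rangle$ for all $a\in\mathbb R^n$.*

(b) *Give $Y$ an equivalent norm whose unit ball is closed under coordinatewise convergence, and give $Z$ the norm inherited from the resulting dual. Then $Z^*=Y$ isometrically under the natural pairing.*

*Proof.* (a) Let $Y_N=\{y:y_1=\dots=y_N=0\}$. Its annihilator is spanned by the coordinate functionals with $k\le N$. Hence $x\in Y^*$ belongs to $Z$ if and only if $\|x|_{Y_N}\|\to0$. This gives the formula for $b$, and so uniqueness.

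For existence, let $\varepsilon_N$ be the norm of $z$ on the finitely supported elements of $Y_N$. If $h_1,\dots,h_m$ are disjointly supported unit vectors, each increment of their sum involves at most two of them. Thus $\|\sum h_i\|_v^p\le2^{p-1}m$, which forces $\varepsilon_N\to0$. Applying $z$ to $s_N(a)-s_{N'}(a)$, we find $b\in\mathbb R^n$ with

$$|\langle z,s_N(a)\rangle-(a,b)|\le2\varepsilon_N|a|.$$

If $y\in Y_N$ is eventually constant, then $y-s_N(Ly)$ is a finitely supported element of $Y_N$. Therefore $|\langle z,y\rangle-(Ly,b)|\le4\varepsilon_N\|y\|_v$. Eventually constant sequences are dense in $Y_N$ because $\tau_k(y)\to0$. Hence $z-(L\,\cdot,b)\in Z$.

(b) The unit ball is compact for coordinatewise convergence, and on it this topology coincides with $\sigma(Y,Z)$. Its image under the natural injection $Y\to Z^*$ is therefore weak\* compact and absolutely convex, with polar $B_Z$. By the bipolar theorem, that image is $B_{Z^*}$. □

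Define an injective operator $D:Y\to\ell_2(\mathbb R^n)=\ell_2$ by $Dy=(2^{-k}y_k)_{k\ge1}$. Then $\|Dy\|_2\le\|y\|_v$, and $Ds_N(a)\to0$ as $N\to\infty$.

Let $\gamma:\ell_2\to\mathbb R^n$ be any homogeneous map such that

$$|\gamma(u)-\gamma(u')|\le\tfrac12\|u-u'\|_2^{2/p}\quad\text{for }u,u'\in B_{\ell_2}. \tag{4.2}$$

For $u\in\ell_2$, $a\in\mathbb R^n$, and $y\in Y$, define

$$G(u,a)=\sup_{\|w\|_2=1}\Big\{2\,|a-(u,w)\gamma(w)|^p+|(u,w)|^p\Big\}, \tag{4.3}$$

$$\rho(y)^p=\sup_\pi\big\{v_\pi(y)+G(Dy,y_\pi)\big\},\qquad \|y\|_\gamma=\rho(y)+\|Dy\|_2. \tag{4.4}$$

For fixed $w$, the expression in (4.3) is the $p$th power of a seminorm in $(u,a)$, and $|\gamma(w)|\le1/2$. Thus $G^{1/p}$ is a continuous seminorm, and $G$ is Lipschitz on bounded sets. It follows that $\|\cdot\|_\gamma$ is an equivalent norm on $Y$, with $\|\cdot\|_\gamma\ge\|\cdot\|_v$.

The next lemma shows that the convex function $G$ follows the graph of $\gamma$, although $\gamma$ is only Hölder continuous.

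LEMMA 4.4. *For all $u\in\ell_2$ and $a\in\mathbb R^n$,*

$$\|u\|_2^p+2|a-\gamma(u)|^p\ \le\ G(u,a)\ \le\ \|u\|_2^p+2^p|a-\gamma(u)|^p. \tag{4.5}$$

*Proof.* The case $u=0$ is clear, so by homogeneity we may assume $\|u\|_2=1$. The choice $w=u$ gives the lower bound.

For any unit vector $w$, put $c=(u,w)$. Then $c\gamma(w)=\gamma(cw)$ and $\|u-cw\|_2^2=1-c^2$. By convexity and (4.2),

$$2|a-c\gamma(w)|^p\le2^p|a-\gamma(u)|^p+2^p|\gamma(u)-\gamma(cw)|^p\le2^p|a-\gamma(u)|^p+1-c^2.$$

Since $|c|^p\le c^2$, the upper bound follows. □

Let $X_\gamma$ denote $Z$ with the norm inherited from $(Y,\|\cdot\|_\gamma)^*$.

THEOREM 4.1. *Let $p>2$, and let $\gamma$ be a homogeneous map satisfying* (4.2). *Then $X_\gamma$ is separable and smooth, $X_\gamma^*=(Y,\|\cdot\|_\gamma)$, and $\dim X_\gamma^{**}/X_\gamma=n$. Moreover,*

$$\{y\in Y:\ Ly=\gamma(Dy)\}\subseteq NA(X_\gamma). \tag{4.6}$$

*Proof.* Suppose that a sequence in the unit ball of $\|\cdot\|_\gamma$ converges coordinatewise to $y$. Then $y\in Y$, and the images under $D$ converge to $Dy$ in norm. Each term in the supremum (4.4) converges, so $\|y\|_\gamma\le1$. Lemma 4.3 now identifies the dual and gives $\dim X_\gamma^{**}/X_\gamma=n$. Separability is clear. Since $D$ is injective, the term $\|Dy\|_2$ makes $\|\cdot\|_\gamma$ strictly convex (a device due to Klee). Hence $X_\gamma$ is smooth.

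To prove (4.6), fix $y\ne0$ with $Ly=\gamma(Dy)=:\ell$. We claim that there is a constant $c_p$, depending only on $p$, such that

$$\limsup_{N\to\infty}\rho(y+s_N(a))^p\le\rho(y)^p+c_p|a|^p\quad\text{for all }a\in\mathbb R^n. \tag{4.7}$$

Fix $a$ and write $y'=y+s_N(a)$. As $N\to\infty$, we have $Dy'\to Dy$, $\gamma(Dy')\to\ell$, and $\sup_{k>N}|y_k-\ell|\to0$. The terms $o(1)$ below are uniform in the chain $\pi$.

If all nodes of $\pi$ are at most $N$, then

$$v_\pi(y')+G(Dy',y'_\pi)=v_\pi(y)+G(Dy',y_\pi)\le\rho(y)^p+o(1).$$

Otherwise, let $\sigma$ be the chain formed by the nodes of $\pi$ that are at most $N$. We separate the increment that crosses $N$ from the later increments, and use the upper bound in (4.5). This gives

$$v_\pi(y')\le v_\sigma(y)+|\ell+a-y_\sigma|^p+\tau_N(y)+o(1),$$

$$G(Dy',y'_\pi)\le\|Dy\|_2^p+2^p|a|^p+o(1).$$

Choose $c'_p$ so that $|\xi+\eta|^p\le2|\xi|^p+c'_p|\eta|^p$ for all $\xi,\eta$, and put $c_p=c'_p+2^p$. Adding the two estimates and using the lower bound in (4.5), we obtain

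$$\begin{aligned}
v_\pi(y')+G(Dy',y'_\pi)&\le v_\sigma(y)+\|Dy\|_2^p+2|y_\sigma-\gamma(Dy)|^p+c_p|a|^p+o(1)\\
&\le v_\sigma(y)+G(Dy,y_\sigma)+c_p|a|^p+o(1)\\
&\le\rho(y)^p+c_p|a|^p+o(1).
\end{aligned}$$

This proves (4.7).

By the Hahn–Banach theorem, there is $z\in X_\gamma^{**}=Y^*$ of norm one with $\langle z,y\rangle=\|y\|_\gamma$. Write $z=x+(L\,\cdot,b)$ as in Lemma 4.3. By (4.7), for every $a\in\mathbb R^n$,

$$(a,b)=\lim_N\langle z,s_N(a)\rangle\le\limsup_N\|y+s_N(a)\|_\gamma-\|y\|_\gamma\le\frac{c_p|a|^p}{p\,\rho(y)^{p-1}}.$$

Take $a=tb$, divide by $t$, and let $t\downarrow0$. We get $b=0$. Thus $z\in X_\gamma$, and $y$ attains its norm at $z$. □

We can now prove the main result.

THEOREM 4.2. *For each $n\ge1$ there is a separable smooth real Banach space $X_n$ with $\dim X_n^{**}/X_n=n$ such that every $n$-dimensional affine subspace of $X_n^*$ contains a norm-attaining functional.*

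*Proof.* Fix $p>2$, take $\gamma$ from Lemma 4.2 with $\alpha=2/p$, and let $X_n=X_\gamma$. By Theorem 4.1, only the last assertion needs proof.

Let $A\subset Y$ be an $n$-dimensional affine subspace. We may assume $0\notin A$. Then $E=D(\operatorname{span}A)$ has dimension $n+1$, and $D(A)=\{u\in E:\varphi(u)=1\}$ for some $\varphi\in E^*$. Apply Lemma 4.2(b) with $B=L\circ D^{-1}|_E$. We obtain $y\in A$ with $Ly=\gamma(Dy)$, and $y$ attains its norm by (4.6). □

Theorem 3.1, together with the fact that the BCQ always implies (MC), gives the following.

COROLLARY 4.1. *Let $C$ be any closed convex subset of the space in question, and let $x_0\in K$.*

(i) *In the nonreflexive space $X_1$,* (MC) *is equivalent to the BCQ at $x_0$ for every finite admissible system. In particular, for every finite affine system it is equivalent to the strong CHIP.*

(ii) *In $X_n$,* (MC) *is equivalent to the BCQ at $x_0$ for every system, finite or infinite, that includes $n$ independent equations.*

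## 5. Sharpness of the examples

The next theorem shows that the dimension in Theorem 4.2 cannot be increased. Its proof runs the argument of James [9] and Pryce [16] for several functionals at once. Step 2 is the subsequence device of Pryce, and Step 3 is a form of local reflexivity.

THEOREM 5.1. *If a real Banach space $X$ has property $(A_n)$, then $\dim X^{**}/X\le n$.*

*Proof.* Put $d=n+1$ and suppose $\dim X^{**}/X\ge d$. We construct a linear map $T:\mathbb R^d\to X^*$ with $Ta\notin NA(X)$ for every $a\ne0$. Such a map is injective, and it sends $\{a:a_1=1\}$ to an $n$-dimensional affine subspace that misses $NA(X)$. All maps from $\mathbb R^d$ below are linear, and their weak\* limits are taken pointwise.

*Step 1.* Choose $z:\mathbb R^d\to X^{**}$ and $\Lambda_0:\mathbb R^d\to X^\perp\subset X^{***}$ with $\langle\Lambda_0a,zb\rangle=(a,b)$. Using the Helly theorem alternately, choose bounded sequences of maps $h_k:\mathbb R^d\to X^*$ and $x_k:\mathbb R^d\to X$ such that, for all $a$ and $b$,

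- $h_ka$ agrees with $\Lambda_0a$ on the ranges of $z,x_1,\dots,x_{k-1}$;
- $x_kb$ agrees with $zb$ on the ranges of $h_1,\dots,h_k$.

Then

$$\langle h_ka,x_mb\rangle=\begin{cases}(a,b),&k\le m,\\0,&k>m.\end{cases} \tag{5.1}$$

This relation is preserved when we pass to a common subsequence.

*Step 2.* Let $F$ be the closed span of the ranges of the $h_k$, and put

$$\mathcal W=\bigcap_m\overline{\operatorname{conv}}^{\,w^*}\{h_k:k\ge m\}.$$

This set is nonempty, and it can only shrink when we pass to a subsequence. We may assume that

$$\|f-wa\|\text{ is independent of }w\in\mathcal W,\quad\text{for all }f\in F,\ a\in\mathbb R^d. \tag{5.2}$$

Indeed, fix $f$, $a$, and $\varepsilon>0$, and let $s=\sup_{w\in\mathcal W}\|f-wa\|$. Choose $w\in\mathcal W$ and $x\in B_X$ with $\langle f-wa,x\rangle>s-\varepsilon$. Then $\langle f-h_ka,x\rangle>s-\varepsilon$ for infinitely many $k$. If only these indices are kept, every $w$ in the new set $\mathcal W$ satisfies $s-\varepsilon\le\|f-wa\|\le s$. Diagonalizing over a countable dense set of pairs $(f,a)$ and over $\varepsilon=1,1/2,1/3,\dots$ gives (5.2).

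Fix $w_0\in\mathcal W$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\Lambda:\mathbb R^d\to X^{***}$ be the weak\* limit of $h_k-w_0$ along $\mathcal U$. Suppose $|a|=1$, and let $x^{**}$ be a weak\* cluster point of $(x_ma)$. By (5.1), $\langle x^{**},h_ka\rangle=1$ for all $k$, and $\langle x^{**},w_0a\rangle=0$. Hence there is $\theta>0$ with

$$\|\Lambda a\|\ge4\theta\quad\text{for }|a|=1. \tag{5.3}$$

*Step 3.* Let $S:\mathbb R^d\to X^*$, $0<\lambda<r$, $\varepsilon>0$, and $m\in\mathbb N$ be given. We claim that there is $\bar h\in\operatorname{conv}\{h_k:k\ge m\}$ such that $S'=S+\lambda(\bar h-w_0)$ satisfies, for all $|a|=1$,

$$\|S'a\|<\|Sa+\lambda\Lambda a\|+\varepsilon,\qquad \|S'a+(r-\lambda)\Lambda a\|>\|Sa+r\Lambda a\|-\varepsilon. \tag{5.4}$$

The maps involved are uniformly bounded and $\varepsilon$ is arbitrary. It therefore suffices to treat finitely many unit vectors $a^1,\dots,a^l$.

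Choose $z_i\in B_{X^{**}}$ with $\langle Sa^i+r\Lambda a^i,z_i\rangle>\|Sa^i+r\Lambda a^i\|-\varepsilon$. Let $A$ be the set of $k\ge m$ for which

$$\langle Sa^i+\lambda(h_k-w_0)a^i+(r-\lambda)\Lambda a^i,z_i\rangle>\|Sa^i+r\Lambda a^i\|-\varepsilon\quad\text{for all }i.$$

Then $A\in\mathcal U$, and every $\bar h\in\operatorname{conv}\{h_k:k\in A\}$ satisfies the second inequality of (5.4) at each $a^i$.

Suppose that no such $\bar h$ satisfies the first inequality at all the $a^i$. Separation from a product of open balls in $(X^*)^l$ gives $z_1',\dots,z_l'\in X^{**}$, not all zero, with

$$\sum_i\langle z_i',Sa^i+\lambda(h_k-w_0)a^i\rangle\ge\sum_i\|z_i'\|\big(\|Sa^i+\lambda\Lambda a^i\|+\varepsilon\big)\quad\text{for }k\in A.$$

Passing to the limit along $\mathcal U$ gives a contradiction. This proves the claim.

*Step 4.* Choose $q\in(0,1)$ with $2q\sup_k\|h_k\|\le\theta$. Put

$$r_k=q^k,\qquad\lambda_k=r_{k-1}-r_k,\qquad\varepsilon_k=2^{-k-1}\theta r_k.$$

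Starting from $T_0=0$, apply Step 3 with $(S,\lambda,r,\varepsilon,m)=(T_{k-1},\lambda_k,r_{k-1},\varepsilon_k,k)$. This defines $\bar h_k$ and $T_k=T_{k-1}+\lambda_k(\bar h_k-w_0)$.

Fix a unit vector $a$, and write $\mu_k=\|T_ka\|$ and $\nu_k=\|T_ka+r_k\Lambda a\|$. By (5.4) and convexity,

$$\mu_k\le q\mu_{k-1}+(1-q)\nu_{k-1}+\varepsilon_k,\qquad\nu_k\ge\nu_{k-1}-\varepsilon_k.$$

Consequently

$$\frac{\nu_k-\mu_k}{r_k}\ge\frac{\nu_{k-1}-\mu_{k-1}}{r_{k-1}}-2^{-k}\theta,$$

and (5.3) yields $\nu_k-\mu_k\ge3\theta r_k$. The two sequences have a common limit $\mu$, and $\mu\ge\nu_k-\sum_{i>k}\varepsilon_i\ge\nu_k-\theta r_k$. Hence

$$\mu-\mu_k\ge2\theta r_k\quad\text{for all }k\ge0. \tag{5.5}$$

Let $w\in\mathcal W$ be a weak\* cluster point of $(\bar h_k)$, and define $T=\sum_{k\ge1}\lambda_k(\bar h_k-w)$. This map does not depend on $a$. By (5.2), the $k$th partial sum of $Ta$ has norm $\mu_k$, so $\|Ta\|=\mu$. If $Ta$ attained its norm at $x\in B_X$, then (5.5) would give

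$$\sum_{i>k}\lambda_i\langle(\bar h_i-w)a,x\rangle\ge2\theta r_k\quad\text{for all }k.$$

By the choice of $q$, the terms with $i>k+1$ contribute at most $\theta r_k$. Since $\lambda_{k+1}\le r_k$, it would follow that $\langle(\bar h_{k+1}-w)a,x\rangle\ge\theta$ for all $k$. This is impossible, because $w$ is a cluster point of $(\bar h_k)$. □

Combining this with Theorem 3.1 gives the counterpart of Corollary 4.1.

COROLLARY 5.1. *Let $n\ge1$, and let $X$ be a real Banach space with $\dim X^{**}/X>n$. There are a closed convex set $C$, a system of $n$ independent equations, and a point of $K$ at which* (MC) *holds and the BCQ fails. When $n=1$, a single affine inequality can be used instead.*

*Remark 5.1.* The bound on $\dim X^{**}/X$ is not sufficient for $(A_n)$. If $f\notin NA(X_n)$, then $\{f\}\times\mathbb R^n$ misses the norm-attaining functionals of the smooth space $X_n\oplus_2\mathbb R^n$.

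*Remark 5.2.* Corollary 4.1(i) depends on the scalars being real. If a nonreflexive complex space is regarded as a real space, then $\dim X^{**}/X\ge2$. Thus, in complex spaces, reflexivity is already necessary for the equivalence with one real-valued affine inequality.

Neither restriction on the system in Corollary 4.1(i) can be removed. For finiteness this is [12, Example 3.1(b)]. For admissibility, take $C=X$ and $g(x)=\langle f,x\rangle^2$ with $f\notin NA(X)$. Then $M(0)=\{0\}$ and $N_K(0)=\mathbb Rf$, so (2.1) holds without the BCQ. The next example shows that the corollary also does not extend to the strong CHIP of an arbitrary pair of closed convex sets.

*Example 5.1.* Let $X$ be separable and nonreflexive, and let $f\notin NA(X)$. Choose a compact absolutely convex set $K_0$ whose span is dense in $\ker f$. By the Baire theorem, $\operatorname{span}K_0\ne\ker f$. Hence there are $c,c'$ with $\langle f,c\rangle=\langle f,c'\rangle=1$ and $c-c'\notin\operatorname{span}K_0$. Put

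$$C=K_0+[-c,c],\qquad C'=K_0+[-c',c'].$$

Then $C\cap C'=K_0$, $N_C(0)=N_{C'}(0)=\{0\}$, and $N_{K_0}(0)=\mathbb Rf$. The pair $\{C,C'\}$ therefore fails the strong CHIP at $0$. By Lemma 2.1, however, (MC) holds at $0$ for the constraint $\operatorname{dist}(x,C')\le0$. □

*Remark 5.3.* The construction needs $p>2$, since Lemma 4.2 requires the exponent $2/p$ to be less than $1$. We do not know whether a space whose dual is isomorphic to $J_p$, $1<p\le2$, can have property $(A_1)$.
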